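# Outlier rejection by Gaussian parameterized belief propagation: resistor networks and percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets of corrupted entries can be withstood by Gaussian parameterized belief propagation (GPBP), a matrix completion algorithm derived from the squared loss. At every rank and every positive regularization, its messages are bounded by effective conductances in a network whose conductances are the squared observations. Its estimates therefore stay bounded in the long run, uniformly in the corrupted values and the initialization, if each component of the graph of corrupted entries has at most one cycle. For undamped GPBP, this fails once a connected induced subgraph of the mask with two cycles is corrupted. For randomly located corruption on random masks with $r$ entries per row and $c$ per column, the breakdown point in this sense is exactly the percolation threshold $[(r-1)(c-1)]^{-1/2}$.

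We also treat independent noise $z$ without moment or symmetry assumptions. Here we use the population dynamics of undamped GPBP, with Gaussian factors, an informative initialization, large comparable degrees and moderate regularization. If $\kappa=\mathbb E\min(z^2/c,c/z^2)$ is small and a fixed fraction of the noise is below $\sqrt c$ in magnitude, then after every sweep the error is of exact order $\sqrt\kappa$, up to an additive $O(c^{-1/2})$. It thus vanishes as $c\to\infty$ for every fixed noise law. Finally, the collapse of this dynamics under strong regularization is proved to be discontinuous.

*Keywords*: matrix completion, belief propagation, breakdown point, effective conductance, percolation

## 1. Introduction

A common way to complete an $N\times M$ matrix from observations $y_{ij}$, $(i,j)\in\Omega$, is to minimize

$$
\frac12\sum_{(i,j)\in\Omega}(y_{ij}-u_i^{\mathsf T}v_j)^2+\frac\lambda2\sum_i\|u_i\|^2+\frac\lambda2\sum_j\|v_j\|^2 \tag{1}
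$$

over $u_i,v_j\in\mathbb R^R$. The exact minimizer has no resistance to outliers. If one entry $y_{ij}$ is replaced by a large number $L$, fitting that entry alone costs $\lambda L+O(1)$. The minimizer therefore has $u_i^{\mathsf T}v_j=L+O(\sqrt L)$.

Two approximations of belief propagation for (1) are relevant here. One is the message-passing version of alternating least squares (ALS-MP) [2, 3]. The other is GPBP, which Okajima and Kabashima [1] obtained by moment matching. They found numerically that GPBP is more accurate under sparse noise, and suggested that the cause is a weight it attaches to each observation. They also saw its solution drop abruptly to zero as $\lambda$ increases, and raised the possibility of a discontinuous transition. We know of no theorem on either effect.

Existing guarantees for robust completion concern estimators designed for that purpose. An $\ell_1$ penalty gives exact recovery under sparse corruption [4]. An adaptive Huber loss attains optimal rates under finite variance, given order $\log^2N$ entries per row [5]. A Huber loss with a nuclear norm penalty handles symmetric noise without moments [6]. Breakdown points [7] have also been studied for robust singular value decompositions [8]. GPBP, in contrast, has no robust loss and no threshold to tune, and it operates at bounded degree.

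The purpose of this study is to find out which outliers GPBP rejects. In the worst case, the answer depends on the cycles formed by the corrupted entries, and not on the rank or on $\lambda$. For random noise, the error is governed by one explicit functional of the noise law, under the conditions of Theorem 3. Both results come from a comparison with a resistor network. Series and parallel laws are familiar in message passing for scalar quadratic problems [9–11], where the conductances are the couplings of the model. Here the problem is bilinear and of arbitrary rank, the conductances are the squared data, and regularization causes an additional loss at each step.

Section 2 recalls the algorithm and derives the conductance inequality. Sections 3 and 4 deal with adversarial outliers and random noise, respectively, and Section 5 discusses the scope of the results. The longer proofs are in the appendices.

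## 2. The Algorithm

### 2.1. Update rules

We regard the mask $\Omega$ as a bipartite graph whose nodes $a,b,k,\dots$ are the rows and columns. Throughout, $\lambda>0$. A message consists of a vector $x\in\mathbb R^R$ and a symmetric matrix $A\succeq\lambda I$. For a message sent along an entry with value $y$, define

$$
g=\frac{\|x\|^4}{x^{\mathsf T}A^{-1}x},\qquad w=\frac{g}{g+y^2},
$$

with $g=w=0$ if $x=0$. In the notation of [1], $g=1/\alpha$. The bound $A\succeq\lambda I$ and the Cauchy–Schwarz inequality give

$$
\lambda\|x\|^2\le g\le x^{\mathsf T}Ax. \tag{2}
$$

From inputs indexed by $k$, GPBP computes

$$
A'=\lambda I+\sum_k w_kx_kx_k^{\mathsf T},\qquad x'=A'^{-1}\sum_k w_ky_kx_k. \tag{3}
$$

The message $a\to b$ uses the inputs $k\to a$ with $k\ne b$. The node estimate $x_a$ uses all inputs to $a$. ALS-MP is the same rule with $w_k=1$.

Time $t$ counts half sweeps. The column messages are given at $t=0$, and rows and columns are then updated alternately. For $t\ge2$, the prediction $\hat X_{ij}(t)=x_i^{\mathsf T}x_j$ uses the latest node estimates. No damping is used unless stated.

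### 2.2. Derivation of the conductance inequality

Let

$$
\phi(G)=\big(\sqrt{G+\lambda^2}-\lambda\big)^2 .
$$

This function is increasing and satisfies $G-\phi(G)=2\lambda\sqrt{\phi(G)}$.

**Lemma 1.** *For every partition of the inputs of (3) into sets $S$ and $T$,*

$$
g'\le x'^{\mathsf T}A'x'\le\sum_{k\in S}\frac{y_k^2g_k}{y_k^2+g_k}+\phi\Big(\sum_{k\in T}g_k\Big). \tag{4}
$$

*Proof.* Completing the square yields

$$
x'^{\mathsf T}A'x'=\max_\xi\Big\{\sum_kw_k\big[y_k^2-(y_k-x_k^{\mathsf T}\xi)^2\big]-\lambda\|\xi\|^2\Big\}.
$$

Each term in $S$ is at most $w_ky_k^2$, which is the summand in (4).

For the rest, put $G=\sum_Tg_k$, $h=\sum_Tw_kg_k$ and $\varrho^2=\sum_Tw_k(x_k^{\mathsf T}\xi)^2$. The case $h=0$ is trivial. We have $\sum_Tw_ky_k^2=G-h$, and (2) gives $\varrho^2\le h\|\xi\|^2/\lambda$. The terms in $T$, together with $-\lambda\|\xi\|^2$, are therefore at most

$$
2\varrho\sqrt{G-h}-\Big(1+\frac{\lambda^2}h\Big)\varrho^2\le\frac{(G-h)h}{h+\lambda^2}
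=G+2\lambda^2-(h+\lambda^2)-\frac{\lambda^2(G+\lambda^2)}{h+\lambda^2}\le\phi(G). \tag{5}
$$

The last step is the inequality of arithmetic and geometric means. ∎

We note three consequences. First, for $T=\emptyset$, the right-hand side of (4) joins $g_k$ and $y_k^2$ in series and the branches in parallel. By induction, $g_{a\to b}(t)$ is at most the effective conductance from the root to depth $t$ in its computation tree, with edge conductances $y^2$. This holds for every initialization. An arbitrarily large outlier can do no more than short-circuit its own edge.

Second, for $S=\emptyset$ the bound does not involve the data. Along a chain, a large amplitude $\sqrt g$ loses about $\lambda$ or more at each step.

Third, the damping of [1] splits each input into a new and an old copy, with weights multiplied by $1-\gamma$ and $\gamma$. The same proof, with concavity of the series law, gives (4) with $g_k$ replaced by $(1-\gamma)g_k^{\rm new}+\gamma g_k^{\rm old}$.

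We will also use the elementary inequality

$$
\sqrt{s^2+s'^2}-s'\le s-\tfrac12\min(s,s'),\qquad s,s'\ge0. \tag{6}
$$

### 2.3. The large system limit

Section 4 uses the synthetic model of [1], with a general noise law. The mask is uniformly random with $r\ge2$ entries per row and $c\ge2$ per column, and $\Delta=\max(r,c)$. The data are $y_{ij}=(u_i^0)^{\mathsf T}v_j^0+z_{ij}$. The planted vectors are independent standard Gaussians, and the $z_{ij}$ are independent copies of a real random variable $z$.

We start from messages with overlap $m_0\in(0,1]$:

$$
x_{j\to i}(0)=m_0v_j^0+\sqrt{1-m_0^2}\,\xi_j,\qquad A_{j\to i}(0)=(\lambda+c)I, \tag{7}
$$

where the $\xi_j$ are independent standard Gaussian vectors. Population dynamics (PD), with an infinite population, is the recursion on laws obtained by feeding independent inputs into (3). Its normalized root-mean-squared error $\mathcal E_t$ is defined by

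$$
\mathcal E_t^2=R^{-1}\,\mathbb E\big(\hat u^{\mathsf T}\hat v-u^{\mathsf T}v\big)^2 .
$$

Here $(u,\hat u)$ and $(v,\hat v)$ are independent pairs of a planted vector and its node estimate, at times $t$ and $t-1$.

For fixed $t$, the empirical error of GPBP converges in probability to $\mathcal E_t$ as $N\to\infty$. Indeed, its square is a polynomial in empirical second moments of local quantities, and the mask converges locally to a tree. Uniform integrability holds because, by (4), $\lambda\|x_a(t)\|^2$ is at most a sum of $\Delta^t$ initial values of $g$.

## 3. Robustness: Adversarial outliers

### 3.1. Arbitrary masks

Fix a mask $\Omega$, a set $F\subseteq\Omega$ of corrupted entries, and the values outside $F$. We call $F$ *harmless* if

$$
\sup\ \limsup_{t\to\infty}\ \max_{i,j}|\hat X_{ij}(t)|<\infty,
$$

where the supremum is over all values on $F$ and all initial messages. In particular, this bounds the predictions of every fixed point. We view $F$ as a graph on all the nodes.

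**Theorem 1.** *Let $R\ge1$ and $\lambda>0$.*

*(a) If each component of $F$ contains at most one cycle, then $F$ is harmless, with or without damping. More precisely, let $Y_b$ be the sum of squares of the uncorrupted entries at node $b$, and let $Y$ be the sum of $Y_b$ over the component of $a$. Then*

$$
\limsup_{t\to\infty}\lambda\|x_a(t)\|^2\le3Y+\frac{Y^2}{2\lambda^2}. \tag{8}
$$

*The same bound holds for $\limsup_t g_{a\to b}(t)$.*

*(b) If $F$ contains a connected induced subgraph of $\Omega$ with at least two cycles, then $F$ is not harmless for undamped GPBP.*

*Proof of (a).* Write $\bar g=\limsup_tg(t)$, which is finite by (4). In (4), bound each uncorrupted input by its $y^2$ and each corrupted input by its $g$. If the part of the component behind a directed edge is a tree, induction from the leaves bounds $\bar g$ by the sum of $Y_b$ over that part.

If the component has a cycle, let $g_*$ be the largest $\bar g$ on its directed edges. Placing the preceding edge of the cycle alone in $T$ gives $g_*\le Y+\phi(g_*)$. Hence $2\lambda\sqrt{\phi(g_*)}\le Y$, and $g_*\le Y+Y^2/(4\lambda^2)$.

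Trace any other message or node estimate backwards along corrupted edges, stopping at edges of the cycle. Each node is visited at most once, and at most two directed edges of the cycle are met. Thus $\bar g\le Y+2g_*$, and (2) completes the proof. ∎

Part (b) is proved in Appendix A. Applying it with $\Omega=F$ gives an exact characterization: *$F$ is harmless in every mask containing it if and only if each of its components has at most one cycle.* For example, an entire row and an entire column may be corrupted together, and so may any five entries. A fully observed and corrupted $2\times3$ block is never harmless.

In case (a), large outliers are also rejected. By (2), an entry $y$ contributes at most $g^2/(\lambda y^2)$ and $g^{3/2}/(\sqrt\lambda|y|)$ in norm to the two sums in (3). By the bound on $\bar g$, both contributions vanish in the long run as $|y|\to\infty$.

### 3.2. Random regular masks

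**Theorem 2.** *Fix $r,c\ge2$. Let $\Omega$ be uniformly random with $r$ entries per row and $c$ per column, and put each entry in $F$ independently with probability $\varepsilon$. Set*

$$
\varepsilon_{\rm c}=\frac1{\sqrt{(r-1)(c-1)}}.
$$

*With probability tending to one as $N\to\infty$, the set $F$ is harmless if $\varepsilon<\varepsilon_{\rm c}$, and is not harmless if $\varepsilon>\varepsilon_{\rm c}$. This holds for undamped GPBP, for all $R$, all $\lambda>0$ and all uncorrupted values.*

The proof is in Appendix B. The failure above $\varepsilon_{\rm c}$ is produced by coordinated values and a matching initialization. As shown next, independent outliers are tolerated at rates that do not decrease with the degree.

## 4. Robustness: Random noise

### 4.1. Errors of GPBP and ALS-MP

In the setting of Section 2.3, define

$$
\kappa=\mathbb E\min\Big(\frac{z^2}c,\frac c{z^2}\Big).
$$

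**Theorem 3.** *Fix $R$, $\Gamma\ge1$ and $m_0,p_0\in(0,1]$. There are constants $K,\eta_0>0$, depending only on these four numbers, with the following property. If*

$$
\Gamma^{-1}\le r/c\le\Gamma,\qquad c^{-1}\le\lambda\le\sqrt c,\qquad \mathbb P(z^2\le c)\ge p_0,\qquad \kappa+c^{-1}\le\eta_0,
$$

*then the PD of GPBP started from (7) satisfies, for every $t\ge2$,*

$$
\frac{\sqrt\kappa}K-\frac K{\sqrt c}\le\mathcal E_t\le K\sqrt\kappa+\frac K{\sqrt c}. \tag{9}
$$

The proof is in Appendix C. The main difficulty is uniformity in $t$, because a rare large message has order $c$ descendants at the next step. The loss of amplitude in (5) outweighs this branching.

For any fixed noise law, dominated convergence gives $\kappa\to0$ as $c\to\infty$. Hence $\sup_{t\ge2}\mathcal E_t\to0$ **for every noise law**, with the single choice $\lambda=1$. For Cauchy noise, for example, $\mathcal E_t\asymp c^{-1/4}$.

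In ALS-MP, the prediction is affine in each incident noise variable. The coefficient is independent of that variable, and is nonzero with positive probability when $z$ is nonconstant. The PD error of ALS-MP is therefore infinite for all $t\ge2$ and all $\lambda>0$ whenever $\mathbb Ez^2=\infty$.

If only a fraction $\varepsilon$ of the entries is noisy, then $\kappa\le\varepsilon$ whatever their law. For the sparse noise $(1-\varepsilon)\delta_0+\varepsilon\mathcal N(0,\sigma^2)$ used in [1],

$$
\kappa\asymp\varepsilon\min\big(\sigma^2/c,\ \sqrt c/\sigma\big).
$$

Thus $\kappa$ peaks for outliers of size about $\sqrt c$ and decreases for larger ones. Truncation at the square root of the sample size is imposed by design in [5, 12]. In GPBP, this scale arises from moment matching.

### 4.2. Discontinuity in the regularization parameter

**Theorem 4.** *Fix $R$, $r,c\ge2$, $m_0$ and any noise law, and run the PD of GPBP from (7). For every compact interval $J\subset(0,\infty)$, there are $\theta,Q_J>0$ such that the messages satisfy:*

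*(a) $\sup_{\lambda\in J}\sup_t\mathbb Ee^{\theta g(t)}<\infty$. In particular, $x(t)$ is uniformly sub-Gaussian.*

*(b) For each $\lambda\in J$, either $\mathbb E\|x(t)\|^2\ge Q_J$ for all $t$, or $\mathbb E\|x(t)\|^2\to0$ geometrically.*

*The second alternative holds for all sufficiently large $\lambda$.*

The order parameter $\liminf_t\mathbb E\|x(t)\|^2$ is therefore discontinuous in $\lambda$ unless it vanishes identically. By Theorem 3, it is positive at $\lambda=1$ when the degrees are large and comparable. This establishes the discontinuity of GPBP suggested in [1].

*Proof.* (a) Let $\mathcal C$ be the cluster of the root in the computation tree, formed by edges with $y^2>H$. Lemma 1 gives

$$
g(t)\le\sum_{b\in\mathcal C}\big(\Delta H+g_b(0)\big),
$$

where $g_b(0)$ is included only for nodes at depth $t$.

There are at most $(e\Delta)^n$ subtrees with $n$ nodes containing the root. Each has a matching of at least $(n-1)/\Delta$ edges, and the observations on a matching are independent. By Cauchy–Schwarz,

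$$
\mathbb Ee^{\theta g(t)}\le\sum_{n\ge1}(e\Delta)^n\,\mathbb P(y^2>H)^{(n-1)/(2\Delta)}\big(e^{2\theta\Delta H}\,\mathbb Ee^{2\theta g(0)}\big)^{n/2}.
$$

Choosing $H$ large and then $\theta$ small makes the series converge uniformly on $J$.

(b) Let $\Psi(g)=e^{\beta\sqrt g/\lambda}-1$ with $\beta=4\Delta\log(4\Delta)$. For $s=\sqrt G/\lambda>0$ and $s'=\sqrt{s^2+1}-1$,

$$
\frac{\Psi(\phi(G))}{\Psi(G)}\le\min\Big(\frac{s'}s,\ e^{-\beta(s-s')}\Big)\le\frac1{4\Delta}.
$$

The last step uses $s'/s\le s/2$ when $s\le1/(2\Delta)$, and (6) otherwise.

Put $\Psi_t=\mathbb E\Psi(g(t))$. Lemma 1, subadditivity of the square root and independence give

$$
\Psi_{t+1}\le\frac{(1+\Psi_t)^\Delta-1}{4\Delta}.
$$

This is at most $\Psi_t/2$ once $\Psi_t\le1/\Delta$. Since $\|x\|^2\le2\lambda\Psi(g)/\beta^2$, geometric decay follows. For large $\lambda$, the condition already holds at $t=0$.

It remains to show that a small value of $\mathbb E\|x(t)\|^2$ forces $\Psi_t\le1/\Delta$, uniformly in $t\ge1$ and $\lambda\in J$. We have $g\le\|A\|\|x\|^2$ and $\|A(t)\|\le\lambda+\sum_kg_k(t-1)/\lambda$. By (a), the norms $\|A(t)\|$ are tight and the variables $\Psi(g(t))$ are uniformly integrable. This gives the required $Q_J$, which we take below $\mathbb E\|x(0)\|^2=R$. ∎

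## 5. Conclusion

The weights of GPBP make its messages obey a series and parallel inequality, which gives the algorithm a robustness that the minimizer of (1) lacks. The inequality led to a cycle criterion for adversarial corruption and to an exact breakdown point on random regular masks. In PD, it gave a two-sided error law without moment assumptions and a discontinuous collapse.

Theorems 1 and 2 concern boundedness, and do not assert accuracy. Theorems 3 and 4 take $N\to\infty$ before $t\to\infty$ and start from (7). The constants in Theorem 3 are not claimed to cover the degrees simulated in [1], and its rate is not claimed to be optimal among all estimators. Natural next steps are an uninformative initialization and the memory-saving variant approxGPBP, whose approximate cavity matrices need not satisfy (2).

## Appendix A. Proof of Theorem 1(b)

Repeatedly remove leaves from the given subgraph. The result $H$ is induced and connected, has minimum degree at least two, and is not a cycle. Say that $k\to a$ *feeds* $a\to b$ in $H$ if $k\ne b$. For such a graph, the matrix of this relation, the non-backtracking matrix, is irreducible [13].

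Its row sums are at least one and some exceed one, so its Perron root $\rho$ exceeds one. Choose a positive Perron vector $f$ with $\max f\le\sqrt\rho-1$. The sum of $f$ over the feeders of an edge $e$ is then $\rho f_e$. By Perron–Frobenius theory, the directed edges split into cyclic classes, and the feeders of one class lie in a single class. There is also an $n$ such that any two edges in the same class are joined by a feeding chain of length $n$.

Set $y=L$ on $H$ and $y=0$ on $F\setminus H$. We use messages with $x$ parallel to the first coordinate vector $e_1$ and $A-\lambda I$ proportional to $e_1e_1^{\mathsf T}$. The rule (3) preserves this form, so we may take $R=1$. On $H$, write $x=\sqrt L\,\xi$, and start from $\xi=1$ and $A=Lf$. Elsewhere, start from $x=0$.

Since $H$ is induced, any other input to a node of $H$ comes from a node outside $H$. The entries at that node do not depend on $L$, so the input vector is $O(1)$ at all times by (2) and (4). The update on $H$ thus reads

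$$
\xi'=\frac{\sum w\xi+O(L^{-3/2})}{\sum w\xi^2+\lambda'/L},\qquad
\frac{g'}{L^2}=\frac{\big(\sum w\xi+O(L^{-3/2})\big)^2}{\sum w\xi^2+\lambda'/L}. \tag{A.1}
$$

The sums run over feeders, and $\lambda\le\lambda'=O(1)$.

For large $L$, we show by induction that the following hold at all times:

1. $g\ge L^2f$.
2. $\xi_-\le\xi\le\xi_+$, with bounds of order one chosen below.
3. The oscillation of $\log\xi$ on each cyclic class is at most $C_1/L$.

Property 1 gives $w\ge f/(1+f)\ge f/\sqrt\rho$. Hence $\sum w\ge\sqrt\rho\,f_e$ for the updated edge $e$. By properties 2 and 3, $g'/L^2=(1+o(1))\sum w$, so property 1 persists.

Next, put $\bar\xi=\sum w\xi^2/\sum w\xi$, which is a weighted average of the inputs. Equation (A.1) gives

$$
\frac1{\xi'}=\bar\xi+\frac\beta{L\bar\xi},\qquad \beta=\frac{\lambda'}{\sum w}+o(1)\in[\beta_-,\beta_+]. \tag{A.2}
$$

The positive constants $\beta_\pm$ can be fixed independently of $\xi_\pm$ and $C_1$. Choose

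$$
\xi_+=(\beta_+/\beta_-)^{1/4},\qquad \frac1{\xi_-}=\xi_++\frac{\beta_+}{L\xi_+}.
$$

For large $L$ and fixed $\beta$, the expression for $1/\xi'$ increases with $\bar\xi$ on $[\xi_-,\xi_+]$. Therefore $\xi'\ge\xi_-$, and

$$
\frac1{\xi'}\ge\xi_-\Big(1+\frac{\beta_-}{L\xi_-^2}\Big)\ge\frac{1+\beta_-\xi_+^2/L}{\xi_+\big(1+\beta_+\xi_+^{-2}/L\big)}=\frac1{\xi_+}.
$$

This proves property 2.

Finally, write $\bar\xi=\sum\pi_k\xi_k$ with $\pi_k\propto w_k\xi_k$. Integrating the derivative of $\log\sum\pi_k\xi_k^s$ over $s\in[0,1]$ expresses $\log\bar\xi$ as a convex combination of the $\log\xi_k$. By properties 1 and 2, its coefficients are at least some $\pi_0>0$. Also, $|\log\xi'+\log\bar\xi|\le C_2/L$ by (A.2). Neither $\pi_0$ nor $C_2$ depends on $C_1$.

Over $n$ steps, the oscillation on a class is thus multiplied by at most $1-\pi_0^n$ and increased by at most $2nC_2/L$. During the first $n$ steps it is at most $2nC_2/L$. Property 3 follows with $C_1=2nC_2/\pi_0^n$.

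The node estimates obey the first formula in (A.1), with sums over all inputs in $H$. They are therefore at least $\sqrt L\,\xi_-/2$. Thus $\hat X_{ij}(t)\ge L\xi_-^2/4$ for all $t\ge2$ and all rows $i$ and columns $j$ of $H$. Since $\xi_-\to1/\xi_+$, letting $L\to\infty$ proves the claim. ∎

## Appendix B. Proof of Theorem 2

We work in the bipartite configuration model. It is simple with probability bounded away from zero, so statements holding with high probability transfer to the uniform mask. Let $n=N+M$.

**The case $\varepsilon<\varepsilon_{\rm c}$.** The expected number of paths in $F$ with $k$ nodes is $O(n(\varepsilon/\varepsilon_{\rm c})^k)$. With high probability, all paths therefore have $O(\log n)$ nodes. A component with two cycles contains a path with two further edges between its nodes. Given a path with $k=O(\log n)$ nodes, such edges exist with probability $O(k^4/n^2)$. The sum over $k$ is $O(1/n)$, so Theorem 1(a) applies with high probability.

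**The case $\varepsilon>\varepsilon_{\rm c}$.** We first use a counting argument of Burton–Keane type [14]. Call a node a *$k$-fork* if three otherwise disjoint paths of length $k$ in $F$ start from it. Locally, $F$ converges in probability to supercritical percolation on the biregular tree. Hence there is $\zeta>0$, independent of $k$, such that $F$ has at least $\zeta n$ $k$-forks with high probability.

A forest has at most $n/k$ $k$-forks. To see this, root its trees and keep the nodes that begin a downward path of $k$ nodes. Each $k$-fork has at least two children in this subforest, so there are no more forks than leaves of the subforest. Those leaves begin disjoint paths of $k$ nodes.

Fix $k\ge2/\zeta$. Deleting one edge destroys a bounded number of $k$-forks. Therefore at least $\delta n$ edges must be deleted to make $F$ acyclic, for some $\delta>0$.

Next we use ball growing [15]. In the remaining part of $F$, grow a ball until the next sphere has at most $\delta/(2\Delta)$ times as many nodes as the ball. Cut the ball off and repeat. The pieces have radius $O(\log n)$, and at most $\delta n/2$ edges are cut.

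If each piece had at most one cycle, there would be at least $\delta n/2$ disjoint cycles. At least $\delta n/4$ of them would have length at most $4/\delta$. This has vanishing probability, since the expected number of such cycles is bounded. Some piece therefore has two cycles. A breadth-first tree and two further edges in that piece give a connected subgraph with two cycles on a set $W$ of $O(\log n)$ nodes.

Choose $W$ by a rule depending only on $F$. If $\varepsilon<1$, then given $F$, the remaining $\Theta(n)$ half-edges are matched uniformly. They join two nodes of $W$ with probability $O(\log^2n/n)$. If $\varepsilon=1$, there are no such edges. In either case, the subgraph of $\Omega$ induced on $W$ lies in $F$ with high probability, and Theorem 1(b) applies. ∎

## Appendix C. Proof of Theorem 3

Put $\eta=\kappa+1/c$, $p=\mathbb P(z^2\le c)$, $m_*=\min(m_0,1/2)$ and $\delta=p_0m_*^2/(36\Gamma)$. We take $\eta$ sufficiently small throughout, so that $c$ is large.

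A *population* is a law of a message $(x,A)$ together with its standard Gaussian planted vector $v$. We require invariance under $(v,x,A)\mapsto(Ov,Ox,OAO^{\mathsf T})$ for all orthogonal $O$. This holds for (7) and is preserved by (3). Define

$$
s^2=\frac{\mathbb E\|x\|^2}R,\qquad \bar x=\frac xs,\qquad m=\frac{\mathbb E\,v^{\mathsf T}\bar x}R,\qquad \tau=\sqrt{g/c}.
$$

Invariance gives $\mathbb E\bar x\bar x^{\mathsf T}=I$ and $\mathbb E\bar xv^{\mathsf T}=mI$.

Call a message *sound* if $\tau^2\ge\delta\|\bar x\|^2$, and *tame* if it is sound and $\tau\le c^{1/10}$. We control the tails through

$$
\Phi=\begin{cases}e^\tau&\text{if tame},\\ c^2e^\tau&\text{if sound but not tame},\\ e^{\sqrt c+\tau}&\text{if not sound}.\end{cases}
$$

### C.1. One update

**Lemma 2.** *There is $D_0=D_0(R,\Gamma,p_0)$ such that the following holds for each $D\ge D_0$, under the hypotheses of Theorem 3 and for sufficiently small $\eta$. Let $d\in\{r-1,r,c-1,c\}$ and $\ell=\lambda/(pds^2)$. Suppose that a population satisfies*

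$$
\mathbb E\Phi\le D,\qquad m\ge m_*,\qquad c^{-5}\le\ell\le1.
$$

*Apply (3) to $d$ independent inputs at a node with planted vector $u$. Then the output population satisfies $\mathbb E\Phi'\le D_0$, and*

$$
(1+\ell)s\,x'=f(u)+Z+\mathcal R, \tag{C.1}
$$

*where $Z$ is centered and independent of $u$, and*

$$
\|f(u)-mu\|_{L^2}\le C\sqrt\eta,\qquad \kappa/C\le\mathbb E\|Z\|^2\le C\kappa,\qquad \|\mathcal R\|_{L^2}\le C(\kappa+c^{-1/2}).
$$

*The constant $C$ and the required bound on $\eta$ depend only on $D,R,\Gamma,m_0,p_0$.*

*Proof.* Since $\lambda s^2=\lambda^2/(pd\ell)\ge1/(\Gamma c^3)$, inequality (2) gives $\|\bar x\|^2\le\Gamma c^4\tau^2$ for every message. Combine this with soundness, $\mathbb E\Phi\le D$ and Cauchy–Schwarz. It follows that each fixed monomial in $\tau,\|\bar x\|,\|v\|$ has expectation at most $C$, of which non-tame messages contribute at most $C/c$.

For a given input, write $w(y)=g/(g+y^2)$ and $\psi(y)=yw(y)$. Set

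$$
\bar A=\frac1{pd}\sum_kw_k(y_k)\bar x_k\bar x_k^{\mathsf T},\qquad
\bar B=\frac1{pd}\sum_k\psi_k(y_k)\bar x_k,\qquad
Z=\frac1{pd}\sum_k\psi_k(z_k)\bar x_k,
$$

and $f(u)=\mathbb E[\bar B\mid u]$. Then

$$
A'=pds^2(\ell I+\bar A),\qquad sx'=(\ell I+\bar A)^{-1}\bar B.
$$

The summands of $Z$ are symmetric, by invariance under $O=-I$.

**Step 1: means and variances.** Let $q(z)=\min(z^2/c,c/z^2)$, $\chi=\mathbf 1\{z^2\le c\}$ and $\zeta=u^{\mathsf T}v$. For a sound input and any $y$ between $z$ and $z+\zeta$, we claim that

$$
|w(y)-\chi|\,\|\bar x\|^2\le\Big(\frac2\delta+4(1+\tau^2)\|\bar x\|^2\Big)\Big(q(z)+\frac{\zeta^2}c\Big). \tag{C.2}
$$

If $\chi=1$, use $1-w\le y^2/g$ and soundness. If $\chi=0$ and $|\zeta|\le|z|/2$, use $w\le4g/z^2=4\tau^2q(z)$. In the remaining case, $w\le1\le4\zeta^2/c$.

We have $\psi'=w(2w-1)$, so $|\psi'|\le1$ and $|\psi'-\chi|\le3|w-\chi|\le3|w-\chi|^{1/2}$. Put $\eta_u=\kappa+(1+\|u\|^2)/c$. Taking expectations in (C.2), and using Cauchy–Schwarz for $\psi(z+\zeta)-\psi(z)-\chi\zeta$, gives

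$$
\|\mathbb E[\bar A\mid u]-I\|\le C\eta_u,\qquad \|f(u)-mu\|\le C\|u\|\sqrt{\eta_u}. \tag{C.3}
$$

The first bound also holds when $\bar A$ is restricted to tame inputs.

Given $u$, both $\bar A$ and $\bar B-Z$ are averages of independent terms with fourth moments at most $C(1+\|u\|^4)$. Consequently,

$$
\|\bar A-I\|_{L^4}\le C(\kappa+c^{-1/2}),\qquad \|\bar B-Z-f(u)\|_{L^4}\le Cc^{-1/2}. \tag{C.4}
$$

Since $|\psi|\le\tau\sqrt c/2$, we also have $\|Z\|_{L^4}+\|\bar B\|_{L^4}\le C$.

Next,

$$
\tfrac14\min(1,\tau^4)\,q(z)\le\psi(z)^2/c\le(1+\tau^4)\,q(z).
$$

Sound messages with $\|\bar x\|^2\ge1/2$ contribute at least $1/4$ to $\mathbb E\|\bar x\|^2$ and have $\tau^2\ge\delta/2$. As $z$ is independent of the message, both bounds on $\mathbb E\|Z\|^2$ follow.

**Step 2: the tame inputs.** For a fixed index set $S$, let $\bar A_S,\bar B_S,Z_S$ be the above sums restricted to tame inputs outside $S$. If $|S|\le d/4$ and $\|u\|\le c^{1/3}$, then (C.3) gives $\mathbb E[\bar A_S\mid u]\succeq\frac23I$. Before averaging, the entries of the summands are bounded by $Cc^{1/5}$ and have bounded variance. Bernstein's inequality gives a conditional failure probability of $Ce^{-c^{4/5}/C}$. Adding the Gaussian tail of $u$, we obtain

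$$
\mathbb P\big(\bar A_S\not\succeq I/2\big)\le Ce^{-c^{2/3}/4},\qquad |S|\le d/4. \tag{C.5}
$$

Let $C_0=\sqrt{2\Gamma}$. We claim that, for every $S$,

$$
\mathbb Ee^{2C_0\|\bar B_S\|}\le D_1:=1+\mathbb Ee^{2C_0(1+(R+1)\|u\|/p_0)}. \tag{C.6}
$$

Note that $D_1$ does not depend on $D$.

To prove this, let $W=d^{-1}\sum_{k\text{ tame}}\|v_k\|\|\bar x_k\|$, so that $\|\bar B_S\|\le\|u\|W/p_0+\|Z_S\|$. We have $\mathbb EW\le R$, $\operatorname{Var}W\le C/c$ and $\mathbb E\|Z_S\|^2\le C\kappa$. Thus $W\le R+1$ and $\|Z_S\|\le1$ outside an event of probability at most $C\eta$. By Cauchy–Schwarz, it suffices to show that $\mathbb Ee^{\theta\|Z_S\|}$ and $\mathbb Ee^{\theta\|u\|W}$ are bounded for each fixed $\theta$.

The first bound holds because the summands of $Z_S$ are independent, symmetric and $O(c^{-3/10})$, with bounded total variance. For the second, let $Q=\theta^2\|v\|^2\|\bar x\|^2\mathbf 1_{\rm tame}/d$, which is at most $\|v\|^2/8$ for large $c$. Using $\theta\|u\|W\le\|u\|^2/4+\theta^2W^2$ and Jensen's inequality,

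$$
\mathbb Ee^{\theta\|u\|W}\le2^{R/2}(\mathbb Ee^Q)^d\le2^{R/2}(1+\mathbb E\,Qe^Q)^d\le2^{R/2}(1+C/d)^d.
$$

This proves (C.6).

**Step 3: the other inputs.** Let $\mathcal G=\{\bar A_\emptyset\succeq I/2\}$, and let $\mathcal S$ be the random set of non-tame inputs. By (2),

$$
\tau'\le c^{-1/2}\Big\|A'^{-1/2}\sum_k\psi_k(y_k)x_k\Big\|.
$$

Apply the triangle inequality, keeping the tame inputs together. By Lemma 1, they contribute at most $\sqrt d\,c^{1/10}$, and each other input contributes at most $\tau_k$. On $\mathcal G$, the tame inputs also contribute at most $C_0\|\bar B_\emptyset\|$.

For a sound non-tame input on $\mathcal G$, we can do better. We have

$$
A'\succeq\tfrac12pds^2I+w_kx_kx_k^{\mathsf T},\qquad \|\bar x_k\|^2\le g_k/(\delta c).
$$

With $h=w_kg_k$ and $\Lambda^2=\delta cpd/2$, these give

$$
\|A'^{-1/2}\psi_k(y_k)x_k\|^2\le\frac{(g_k-h)h}{h+\Lambda^2}\le\big(\sqrt{g_k+\Lambda^2}-\Lambda\big)^2,
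$$

as in (5). Since $\Lambda\asymp c$, inequality (6) bounds the contribution to $\tau'$ by $\tau_k-c^{1/10}/2$.

For inputs that are not sound, the factor $e^{\sqrt c}$ in $\Phi$ gives the same saving. Hence, on $\mathcal G$,

$$
e^{\tau'}\le e^{C_0\|\bar B_{\mathcal S}\|}\prod_{k\in\mathcal S}\big(e^{-c^{1/10}/2}\Phi_k\big).
$$

Sum over the possible values $S$ of $\mathcal S$. The inputs in a fixed $S$ are independent of $(\bar A_S,\bar B_S)$, so (C.6) yields

$$
\mathbb E[e^{\tau'};\mathcal G,\ \mathcal S\ne\emptyset]\le D_1\big[(1+De^{-c^{1/10}/2})^d-1\big]\le c^{-3}. \tag{C.7}
$$

On $\mathcal G^{\rm c}$, use the cruder bounds, $\mathbb E[e^\tau;\text{non-tame}]\le D/c^2$, and (C.5). The same summation, split at $|S|=d/4$, gives

$$
\mathbb E[e^{\tau'};\mathcal G^{\rm c}]\le e^{\sqrt d\,c^{1/10}}\Big[Ce^{-c^{2/3}/4}\Big(1+\frac D{c^2}\Big)^d+2^d\Big(\frac D{c^2}\Big)^{d/4}\Big]\le e^{-c^{2/3}/5}. \tag{C.8}
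$$

**Step 4: the output.** On $\mathcal G$,

$$
\|(1+\ell)sx'-\bar B\|\le2\|\bar A-I\|\,\|\bar B\|.
$$

On $\mathcal G^{\rm c}$, use $\|sx'\|^2\le s^2g'/\lambda\le Cc^5\tau'^2$, together with (C.8) and $\|\bar B\|_{L^4}\le C$. With (C.3) and (C.4), this proves (C.1) and its bounds.

In particular, the output scale $s'$ satisfies $ss'=m/(1+\ell)+O(\sqrt\eta)\ge m_*/3$. The output is therefore sound on $\mathcal G$, because

$$
g'\ge\tfrac12pd(ss')^2\|\bar x'\|^2\ge\delta c\|\bar x'\|^2 .
$$

A sound message has $\Phi'\le\min(e^{2\tau'},c^2e^{\tau'})$ for large $c$. Use the first bound on $\mathcal G\cap\{\mathcal S=\emptyset\}$ and the second on the rest of $\mathcal G$. Then (C.6)–(C.8) give

$$
\mathbb E\Phi'\le D_1+c^{-1}+e^{\sqrt c-c^{2/3}/5}\le D_1+1=:D_0. \qquad ∎
$$

### C.2. Iteration

The population (7) is sound, with $s=1$ and $\tau\le\sqrt2\|x\|$. Fix $D\ge D_0$, depending only on $R,\Gamma,p_0$, that bounds its value of $\mathbb E\Phi$.

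Let $s_t,m_t,\ell_t$ describe the message population at time $t$, with $d=r-1$ for even $t$ and $d=c-1$ for odd $t$. As long as Lemma 2 applies,

$$
s_ts_{t+1}=\frac{m_t}{1+\ell_t}\big(1+O(\sqrt\eta)\big),\qquad m_{t+1}=1+O(\sqrt\eta).
$$

Only the condition on $\ell_t$ remains to be checked. The assumptions on $\lambda$ give

$$
\frac1{Cc^4}\le\ell_t\ell_{t+1}\le\frac Cc,\qquad
\frac{\ell_{t+2}}{\ell_t}=\Big(\frac{1+\ell_{t+1}}{1+\ell_t}\Big)^2\big(1+O(\sqrt\eta)\big), \tag{C.9}
$$

where the second relation holds for $t\ge1$.

We claim that $\ell_t\le K_1\sqrt\eta$ for a large constant $K_1\ge2$. This holds for $t\le2$, because $s_0,s_1,s_2$ are of order one. Suppose it holds up to time $t+1$, with $t\ge1$.

- If $\ell_t\le K_1\sqrt\eta/2$, the ratio in (C.9) is at most two for small $\eta$.
- Otherwise, the first relation in (C.9) gives $\ell_{t+1}\le C\sqrt\eta$, with $C$ independent of $K_1$. The ratio is then at most $(1+C\sqrt\eta)/(1+K_1\sqrt\eta)\le1$.

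In both cases the claim holds at time $t+2$. The lower bound $\ell_t\ge2c^{-5}$ holds at $t=0$ and follows from (C.9) afterwards. Thus Lemma 2 applies at all times, both to messages and to node estimates.

For $t\ge2$, the two independent node estimates satisfy

$$
\|s_{t-1}\hat u-u\|_{L^2}\le C\sqrt\eta,\qquad \|\hat v/s_{t-1}-v\|_{L^2}\le C\sqrt\eta .
$$

Expanding their product proves the upper bound in (9).

For the lower bound, condition on $(u,v,\hat v)$ and use the rotation invariance of $\hat v$:

$$
R\,\mathcal E_t^2\ge\mathbb E\big[(\hat u-\mathbb E[\hat u\mid u])^{\mathsf T}\hat v\big]^2
=\frac{\mathbb E\|\hat v\|^2}R\,\mathbb E\big\|\hat u-\mathbb E[\hat u\mid u]\big\|^2 .
$$

We have $\mathbb E\|\hat v\|^2\ge Rs_{t-1}^2/2$. Moreover, (C.1) gives

$$
2s_{t-1}\big\|\hat u-\mathbb E[\hat u\mid u]\big\|_{L^2}\ge\|Z\|_{L^2}-\|\mathcal R\|_{L^2}\ge\sqrt{\kappa/C}-C(\kappa+c^{-1/2}).
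$$

Since $\kappa\le\eta_0$ is small, the lower bound in (9) follows. ∎
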